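# The Number of Variables Needed in Kuhn-Tucker Conditions for Convexlike Vector Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

Qiu characterized globally efficient solutions of vector equilibrium problems by a multiplier rule under generalized cone-subconvexlikeness, and by Kuhn-Tucker conditions under cone-preinvexity. We ask how many variables a differentiable preinvex problem needs in order to reproduce the globally efficient solutions, with their weights, of a convexlike problem having $n$ variables and $m$ componentwise ordered objectives. For Lipschitz data on compact feasible sets, the worst case lies between $c_1m^{1-200/n}$ and $c_2n^9m^{1-1/(4n+1)}\log m$. For $n=1$ it is $\sqrt m$, up to a power of $\log m$. The lower bounds come from smooth vector optimization problems. The upper bounds use vector variational inequalities whose operators need not be continuous.

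## 1. Introduction

In what follows $m\ge2$, and $\mathbb R^m$ is ordered by $C=\mathbb R^m_+$. The set $C^{+i}$ of strictly positive functionals is the open orthant. Let $D\subset\mathbb R^n$, and let $K$ be a closed pointed convex cone with nonempty interior in a Hausdorff topological vector space $Z$. We are given $g:D\to Z$ and $F:D\times D\to\mathbb R^m$ with $F(x,x)=0$. The feasible set

$$A=\{x\in D: g(x)\in-K\}\tag{1.1}$$

is supposed nonempty. The vector equilibrium problem with constraints asks for $x\in A$ satisfying

$$F(x,y)\notin -H\setminus\{0\},\quad\forall y\in A.\tag{VEPC}$$

If this holds for some pointed convex cone $H$ with $C\setminus\{0\}\subset\operatorname{int}H$, then $x$ is *globally efficient* (see [1]).

Gong [2] gave optimality conditions for cone-convex problems. Qiu [3] extended the multiplier rule to generalized cone-subconvexlike problems, which include the convexlike ones, but his Kuhn-Tucker theorem needs cone-preinvexity. Problems whose own Kuhn-Tucker conditions are sufficient were described by Martin [4] and Ivanov [5]. Convexlike problems are not all of this kind, as the scalar function $x^3$ shows. That example, however, is repaired by a change of variables. The real question is whether Qiu's theorem reaches all convexlike problems after reformulation, and at what cost.

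We allow any reformulation that preserves the solutions and their weights, and denote the least number of its variables by $\kappa$. One always has $\kappa\le m-1$, and Qiu's hypotheses give $\kappa\le n$. Let $\kappa(n,m)$ be the largest value of $\kappa$ when $A$ is compact and each $F(x,\cdot)$ is Lipschitz and $C$-convexlike on $A$. Firstly, we prove

$$c_1m^{1-200/n}\le\kappa(n,m)\le c_2n^9m^{1-1/(4n+1)}\log m.\tag{1.2}$$

In particular, $\lceil\log m\rceil$ variables can force $\kappa$ to be of order $m$. Secondly, for large $m$ we prove

$$\sqrt m/\log^4m\le\kappa(1,m)\le c_3\sqrt m.\tag{1.3}$$

Here the $c_i$ are positive absolute constants and $\log=\log_2$. Section 4 treats vector variational inequalities and vector optimization problems.

The closest earlier work is in learning theory. Ramaswamy and Agarwal [6] bounded the dimension of a convex surrogate loss from below by the codimension of a face of a weight set; see [7] for a recent use. Finocchiaro, Frongillo, and Waggoner [8] sharpened this by means of flats contained in the weight set. Our rank (2.4) is the dual form of their quantity, and the first half of Lemma 2.6 adapts their argument. We know of no earlier estimate of it in terms of $n$ and $m$ like (1.2) or (1.3). Our lower bounds use the counting method of Alon, Frankl, and Rödl [9], which gave exponents of a similar shape for sign rank versus VC dimension in [10, 11].

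## 2. Preliminaries and Definitions

We write $\mathbf 1$ for the all-ones vector, $1_B$ for the indicator of $B$, $e_p$ for a unit vector, and $v_B$, $Q_B$ for projections onto the coordinates in $B$. Put $Q^*=\{\chi:\langle\chi,v\rangle\ge0,\ \forall v\in Q\}$. Gateaux derivatives are understood to be linear. When no constraint is named, $g\equiv-1$ and $K=\mathbb R_+$.

We use three kinds of generalized convexity (see [3]).

(1) $f$ is *$C$-preinvex* on $D$ with respect to $\eta$ if, for $x,y\in D$ and $t\in[0,1]$, we have $x+t\eta(y,x)\in D$ and $(1-t)f(x)+tf(y)-f(x+t\eta(y,x))\in C$.

(2) $f$ is *$C$-convexlike* on $D$ if $f(D)+C$ is convex.

(3) $f$ is *generalized $C$-subconvexlike* on $D$ if $\bigcup_{\lambda>0}\lambda f(D)+\operatorname{int}C$ is convex.

Each implies the next. The *weights* of $x\in A$ form the set

$$W(x)=C^{+i}\cap F(x,A)^*.\tag{2.1}$$

Thus $\varphi\in W(x)$ means that $x$ solves (VEPC) with $H=\{v:\langle\varphi,v\rangle>0\}\cup\{0\}$. If $F(x,\cdot)$ is $C$-convexlike on $A$, then $x$ is globally efficient if and only if $W(x)\ne\emptyset$ [3, Theorem 3.1].

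**Theorem 2.1** (see [3, Theorem 3.4]). *Assume that* (i) *$g(x_0)\in-\operatorname{int}K$ for some $x_0\in D$;* (ii) *$x\in A$, $F(x,\cdot)$ is $C$-preinvex and $g$ is $K$-preinvex on $D$, with the same $\eta$;* (iii) *they have Gateaux derivatives $T$ and $g'$ at $x$. Then $x$ is globally efficient if and only if some $\varphi\in C^{+i}$ and $\psi\in K^*$ satisfy*

$$\langle\varphi,T\eta(y,x)\rangle+\langle\psi,g'\eta(y,x)\rangle\ge0\quad\forall y\in D,\qquad\langle\psi,g(x)\rangle=0.\tag{2.2}$$

Applying this to the scalar bifunction $\langle\varphi,F\rangle$ shows that $\varphi\in W(x)$ if and only if (2.2) holds for some $\psi\in K^*$.

**Definition 2.2.** A *Kuhn-Tucker problem in $k$ variables* is a problem (VEPC) with $D\subset\mathbb R^k$ that satisfies (i)–(iii) at every feasible point. Let $A'$ and $W'$ be its feasible set and weights. It is a *model* of a given problem if there is a mapping $\pi:A'\to A$ with

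$$W(x)=\bigcup\{W'(u):\pi(u)=x\},\quad\forall x\in A.\tag{2.3}$$

The least $k\ge1$ for which a model exists is denoted by $\kappa$.

*Remark 2.3.* A model may have different objective values and any number of constraints. It may distribute the weights of one solution among many solutions. No regularity of $\pi$ is required.

**Definition 2.4.** For $S\subset\mathbb R^m$ and $\varphi\in C^{+i}\cap S^*$, the *rank* is

$$r(S,\varphi)=\min\{\dim L: L\subset\varphi^\perp\text{ is a subspace},\ S\subset L+C\}.\tag{2.4}$$

It is at most $m-1$, and is unchanged when $S$ is replaced by $S+C$.

**Lemma 2.5.** *Each of the following is equivalent to $r(S,\varphi)\le k$.*

(a) *There is a subspace $L$ with $\dim L\le k$ such that every $v\in S$ satisfies $v\ge w$ for some $w\in L$ with $\langle\varphi,w\rangle\ge0$.*

(b) *There are $k$ vectors such that every $\chi\in C^{+i}$ agreeing with $\varphi$ on them belongs to $S^*$.*

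*Proof.* If $r(S,\varphi)\le k$, a spanning set of the subspace in (2.4) gives (b). Assume (b), and let $L$ be the span of the vectors. For $v\in S$, the linear program $\min\{\langle\chi,v\rangle:\chi\ge0,\ \chi-\varphi\in L^\perp\}$ has nonnegative value, because its strictly positive feasible points are dense. Duality gives (a). Finally, given (a), project $L$ onto $\varphi^\perp$ along $\mathbf 1$. □

**Lemma 2.6.** *The number $\kappa$ is the maximum of $1$ and the ranks $r(F(x,A),\varphi)$, where $x\in A$ and $\varphi\in W(x)$.*

*Proof.* Take a model in $k$ variables and $\varphi\in W(x)$. Choose $u$ with $\varphi\in W'(u)\subset W(x)$, and let $T$ be the derivative at $u$. Every $\chi\in C^{+i}$ agreeing with $\varphi$ on the columns of $T$ satisfies (2.2) with the same $\psi$. Hence $\chi\in W(x)$, and Lemma 2.5(b) applies.

Conversely, let $k$ be the stated maximum. Choose a surjection $u\mapsto(x_u,\varphi_u)$ from $\mathbb R^k$ onto the pairs with $\varphi\in W(x)$. Let $L_u$ attain (2.4) for this pair, and let $T_u:\mathbb R^k\to\mathbb R^m$ be linear with range $L_u$. The bifunction $T_u(u'-u)$ on $\mathbb R^k$ defines a Kuhn-Tucker problem, and

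$$\varphi_u\in W'(u)=C^{+i}\cap L_u^\perp\subset W(x_u).$$

Put $\pi(u)=x_u$. If there are no such pairs, use $L_u=\mathbb R\mathbf 1$. □

**Lemma 2.7** (Warren [12]). *If $P_1,\dots,P_N$ are polynomials of degree at most $d$ in $\nu\le N$ real variables, there are at most $(4edN/\nu)^\nu$ sets of the form $\{j:P_j(x)>0\}$.*

Warren counts sign sequences without zeros; subtracting a small constant gives this form. In particular, for fixed $\tau$ and $1\le k\le m/2$, the $m\times m$ matrices $(b_{ij})$ of rank at most $k$ produce at most

$$(4em/k)^{2km}\tag{2.5}$$

sets $\{(i,j):b_{ij}>\tau\}$.

**Lemma 2.8** (Lewis [13]). *Let $L\subset\mathbb R^J$ have dimension $k\ge1$. There are $w_j\ge0$ and Euclidean unit vectors $y_j\in\mathbb R^k$ such that $\sum w_jy_jy_j^\top=I$ and $L=\{(w_j\langle x,y_j\rangle)_j:x\in\mathbb R^k\}$.*

Consequently $\sum w_j=k$. A vector $b\in L$ corresponds to $x=\sum b_jy_j$, so $|b_j|\le w_j\|b\|_1$.

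Let $\mathcal Q_n$ be the class of convex sets $Q=S+\mathbb R^I_+$, where $I$ is finite and $S$ is a Lipschitz image of a nonempty compact subset of $\mathbb R^n$. This class is stable under translations, positive multiples, and $Q\mapsto\Phi Q+\mathbb R^J_+$ for nonnegative matrices $\Phi$. The next proof is the gradient-image argument familiar from the Monge-Ampère equation.

**Lemma 2.9.** *Assume that $0\in Q\in\mathcal Q_n$ and that $\Pi$ is an affine subspace with $\dim\Pi>n$. Then $Q^*\cap\Pi$ has no strictly positive extreme point.*

*Proof.* Otherwise take a closed ball $U$ of $\Pi$, centered at such a point and contained in the open orthant. Let $E$ be the direction space of $\Pi$. By Straszewicz's theorem [14, Theorem 18.6], some point $z$ in the relative interior of $U$ is the only maximizer on $Q^*\cap U$ of some $\xi\in E$.

The concave function $\sigma(\chi)=\min_{v\in S}\langle\chi,v\rangle$ vanishes on $Q^*\cap U$ and is negative on the rest of $U$. For small $\varepsilon>0$, therefore, $\sigma+\varepsilon\xi$ is larger at $z$ than anywhere on the relative boundary of $U$. So for all $\zeta\in E$ near $\varepsilon\xi$, the function $\sigma+\zeta$ has a maximizer $\chi$ in the relative interior of $U$.

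The optimality condition gives $v\in\operatorname{conv}S\subset Q$ with $\langle\chi,v\rangle=\sigma(\chi)$ and $v+\zeta\perp E$. Since $\chi$ is strictly positive, $v\in S$. Thus the projection of $S$ onto $E$ has interior points. But it has measure zero, as $\dim E>n$. □

In the following lemma, (ii) is the usual passage from a Helly number to a basis [15], and (iii) uses Lovász's proof of the colorful Helly theorem (see [16]). Part (iv) follows the Mityagin-Henkin comparison of widths (see [17]).

**Lemma 2.10.** *Let $Q\in\mathcal Q_n$, and let $\mathcal E$ be a finite family of inequalities of the form $v_p\le\tau$.*

(i) *If $0\in Q$, every extreme ray of $Q^*$ has at most $n+1$ nonzero coordinates.*

(ii) *There is a linear function $\theta$ with a unique minimizer $v(\mathcal S)$ among the solutions in $Q$ of each solvable $\mathcal S\subset\mathcal E$. Moreover, $v(\mathcal S)=v(\mathcal B)$ for some $\mathcal B\subset\mathcal S$ with $|\mathcal B|\le n$.*

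(iii) *Let $\mathcal E_0,\dots,\mathcal E_n\subset\mathcal E$ be nonempty. If every choice of one inequality from each is solvable in $Q$, then some $\mathcal E_i$ is solvable in $Q$.*

(iv) *If $0\in Q$ and $\mathbf 1\in Q^*$, there is a subspace $L_0\subset\mathbf 1^\perp$ with $\dim L_0\le n$ such that, in the $\ell_1$ norm,*

$$\operatorname{dist}(v,L_0)\le5(n+1)^2\langle\mathbf 1,v\rangle,\quad\forall v\in\operatorname{cone}Q.$$

*Proof.* (i) Let $J$ be the support of the ray. Its generator is a strictly positive extreme point of a hyperplane section of $(Q_J)^*$. Lemma 2.9 gives $|J|-1\le n$.

(ii) Every strictly positive $\theta$ attains its minimum on each solution set. The minimum is concave in $\theta$, so it is differentiable almost everywhere, and there the minimizer is unique. Choose $\theta$ suitable for all $\mathcal S$.

Add to $\mathcal S$ the inequality $\theta(v)\le\theta(v(\mathcal S))-\varepsilon$, and write the resulting system as $\Phi v\le\tau$. Then $\tau\notin Q'=\Phi Q+\mathbb R^J_+$, so $\tau+t\mathbf 1$ is a boundary point of $Q'$ for some $t>0$. The nonzero cone $(Q'-\tau-t\mathbf 1)^*$ has an extreme ray. By (i), this ray exhibits an unsolvable subsystem of at most $n+1$ inequalities, which must include the added one. The same $\mathcal B$ occurs for arbitrarily small $\varepsilon$, and uniqueness gives $v(\mathcal B)=v(\mathcal S)$.

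(iii) Take a choice $\mathcal S$ with $\theta(v(\mathcal S))$ largest. Its subfamily $\mathcal B$ from (ii) omits some index $i$. Changing the $i$th inequality gives a choice $\mathcal S'\supset\mathcal B$, and maximality forces $v(\mathcal S')=v(\mathcal B)$. Hence $v(\mathcal B)$ solves $\mathcal E_i$.

(iv) Put $M=\{v\in\operatorname{cone}Q:\langle\mathbf 1,v\rangle\le1\}$. We claim that among any $v_0,\dots,v_n\in M$, one is within $2(n+1)$ of the span of the others. Otherwise there are $z_i$ with $\langle z_i,v_j\rangle=\delta_{ij}$ and $\|z_i\|_\infty<1/(2n+2)$. Let $\Pi=\{\mathbf 1+\sum x_iz_i\}$. On $Q^*\cap\Pi$ we have $x_i\ge-1$, so $\sum x_i$ attains a nonpositive minimum at an extreme point. There $\sum|x_i|\le2(n+1)$, so this point is strictly positive, contrary to Lemma 2.9.

Define $V(v_1,\dots,v_j)=\max\{|\det(\langle z_a,v_b\rangle)|:\|z_a\|_\infty\le1\}$. If $\Delta$ is the distance from $v_0$ to the span of $v_1,\dots,v_n$, the Hahn-Banach theorem and expansion along a column give

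$$\Delta V(v_1,\dots,v_n)\le V(v_0,\dots,v_n)\le(n+1)\Delta V(v_1,\dots,v_n).$$

In a finite subset of $M$ spanning more than $n$ dimensions, choose $v_1,\dots,v_n$ maximizing $V$. By the claim, the whole subset is within $2(n+1)^2$ of their span. By compactness of the Grassmannian, one subspace $L$ of dimension at most $n$ serves for all of $M$. Homogeneity gives $\operatorname{dist}(v,L)\le2(n+1)^2\langle\mathbf 1,v\rangle$ on $\operatorname{cone}Q$. Projecting $L$ orthogonally onto $\mathbf 1^\perp$ moves a nearest point by at most $(1+2(n+1)^2)\langle\mathbf 1,v\rangle$. □

The upper bound in (1.2) rests on an exchange property of multipliers. Consider disjoint nonempty sets $B$ of coordinates with $1_B\in Q^*$, called *blocks*. A family of other blocks, with union $U$, *completes* $B$ if there are vectors $h_p\ge0$ $(p\in B)$ with

$$\sum_{p\in B}h_p=1_U,\qquad e_p+h_p\in Q^*.\tag{2.6}$$

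**Lemma 2.11.** *If $0\in Q\in\mathcal Q_n$, then among any $n+1$ blocks, one is completed by the others.*

*Proof.* Suppose this fails for $B_0,\dots,B_n$, and project onto their union. Fix $i$. The tuples $(e_p+h_p)_{p\in B_i}$ with $h_p\ge0$ and $\sum h_p=\mathbf 1-1_{B_i}$ form a compact convex set disjoint from $(Q^*)^{B_i}$. Strict separation, followed by a small perturbation, gives $v^p\in\operatorname{cone}Q$ $(p\in B_i)$ with $\sum_p\langle e_p+h_p,v^p\rangle<0$ for all these tuples. Define

$$u^i_q=v^q_q\quad(q\in B_i),\qquad u^i_q=\max_{p\in B_i}v^p_q\quad(q\notin B_i).$$

Maximizing over the $h_p$ shows that $\langle\mathbf 1,u^i\rangle<0$.

The matrix $a_{ij}=\langle1_{B_j},u^i\rangle$ has nonnegative off-diagonal entries and negative row sums. Hence its negative has a nonnegative inverse. So there are $\lambda_i\ge0$ such that $\tau=\sum\lambda_iu^i$ has sum $-1$ on every block.

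For any choice of $p_i\in B_i$, the vector $v=\sum\lambda_iv^{p_i}$ satisfies $v_{p_i}\le\tau_{p_i}$ for all $i$. These finitely many vectors lie in one multiple of $Q$. By Lemma 2.10(iii), some $v$ in that multiple satisfies $v\le\tau$ on a whole block. This contradicts $1_{B_i}\in Q^*$. □

## 3. Bounds for Kuhn-Tucker Conditions

**Theorem 3.1.** *For all $n\ge1$ and $m\ge2$, there are a polytope $D\subset\mathbb R^n$ and a $C$-convexlike polynomial mapping $f:D\to\mathbb R^m$ of degree at most $4m$ such that $F(x,y)=f(y)-f(x)$ has*

$$\kappa\ge c_1m^{1-200/n}.$$

*Proof.* Since $\kappa\ge1$, we may assume that $n\ge10$ and $m$ is large. Put

$$t=\min\{\lfloor n/10\rfloor,\lceil\log m\rceil\},\qquad p=\tfrac1{16}(2m)^{-8/t}.$$

Then $4t\le m$ and $p\ge2^{-20}m^{-160/n}$. Choose $E_1,\dots,E_m\subset\{1,\dots,m\}$ by including each element independently with probability $p$. Set

$$v_i=\mathbf 1-2\cdot1_{E_i},\qquad u_j=\mathbf 1-4te_j.$$

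With probability at least $1-m2^{-m}$, all $|E_i|\le m/2$, and then all these vectors have nonnegative coordinate sum.

Firstly, we construct $f$. The probability that some $t$ coordinates each lie in more than $t/4$ members of one family of $t$ sets $E_i$ is at most

$$m^{2t}(2^tp^{t/4})^t=4^{-t}.$$

Exclude this event. For every $t$-element index set $I$ there is then a $t$-element set $J$ with

$$\sum_{i\in I}v_i\ge\frac t2\mathbf 1-2t1_J=\frac12\sum_{j\in J}u_j.\tag{3.1}$$

Also, the sum of any $4t$ distinct vectors $u_j$ is nonnegative.

Take a nonnegative combination of the $v_i$ and $u_j$. While it involves $t$ of the $v_i$, apply (3.1), multiplied by the least of their coefficients, to remove one. Then remove the $u_j$ in the same way. Neither the vector nor the sum of its coefficients increases. Thus every point of $P=\operatorname{conv}(\{0\}\cup\{v_i\}\cup\{u_j\})$ is bounded below by a nonnegative combination of at most $5t$ generators with coefficient sum at most $1$.

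The Hermite-Fejér polynomials at $2m$ Chebyshev nodes have degree less than $4m$, are nonnegative on $[-1,1]$, and sum to $1$ (see [18]). They give a polynomial curve $\gamma:[-1,1]\to P$ through all $2m$ generators. Define

$$f(s,\lambda)=\sum_{i=1}^{5t}\lambda_i\gamma(s_i),\qquad s\in[-1,1]^{5t},\quad\lambda\ge0,\quad\sum\lambda_i\le1.$$

This uses $10t\le n$ variables, and $f(D)+C=P+C$ is convex. A point with $\lambda=0$ has value $0$ and weight $\mathbf 1$.

Secondly, we bound the rank. If $r(f(D),\mathbf 1)\le k$, there is a matrix of rank at most $k$ whose rows $b_i\le v_i$ have sum zero. Since $b_{ij}\le1$, at least half the entries in each row exceed $-1$, and these entries lie outside $E_i$. By (2.5), such a matrix exists with probability at most

$$(4em/k)^{2km}e^{-pm^2/2}.$$

Take $k=\lfloor cp^{5/4}m\rfloor$ with a small absolute $c>0$. If $k=0$, the theorem is trivial. Otherwise the last probability is at most $e^{-pm^2/4}\le e^{-m/4}$, because $x\ln(4e/x)=O(x^{4/5})$ on $(0,1]$.

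The three excluded events have total probability less than $1$. Lemma 2.6 now gives $\kappa\ge cp^{5/4}m\ge c_1m^{1-200/n}$. □

**Corollary 3.2.** *There are $C$-convexlike polynomial problems in $\lceil\log m\rceil$ variables with $\kappa\ge c_4m$.*

One variable already suffices for a polynomial lower bound.

**Theorem 3.3.** *For all sufficiently large $m$, there is a $C$-convexlike, infinitely differentiable $f:[0,1]\to\mathbb R^m$ such that $F(x,y)=f(y)-f(x)$ has $\kappa\ge\sqrt m/\log^4m$.*

*Proof.* For $i<j$, choose independent $a_{ij}>0$ with $\mathbb P(a_{ij}\ge\tau)=1/(1+\tau)$. Put $a_{ji}=1/a_{ij}$, which has the same law, and $a_{ii}=-1$. For $\tau>0$ and a fixed set $G$ of pairs,

$$\mathbb P(a_{ij}\ge\tau\text{ on }G)\le(1+\tau)^{-|G|/2}.\tag{3.2}$$

The rows $v_i$ satisfy $v_i+a_{ij}v_j\ge0$ for $i\ne j$. Removing one row at a time, we see that every point of $\operatorname{conv}\{0,v_1,\dots,v_m\}$ is bounded below by some $\lambda v_i$ with $0\le\lambda\le1$. Take smooth functions $\omega_i$ with range $[0,1]$ and disjoint supports in $(0,1)$. Then $f=\sum\omega_iv_i$ is $C$-convexlike. With probability tending to $1$, each row has an entry at least $1$, so $\mathbf 1\in W(0)$.

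Put

$$\ell=\log m,\qquad k=\lfloor\sqrt m/\ell^4\rfloor,\qquad\mu=\frac m{4k}\ge\frac{k\ell^8}4.$$

It suffices to show that $r(f(D),\mathbf 1)\le k$ has probability tending to $0$.

Suppose that $b_i\le v_i$ and $b_i\in L\subset\mathbf 1^\perp$, with $\dim L\le k$. Apply Lemma 2.8 to $L$. At least half the indices have $w_i\le2k/m$, and for these $b_{ii}\le-1$ gives $\|b_i\|_1\ge2\mu$. Shrink these rows to norm $2\mu$, and replace the others by zero. Every positive $b_{ij}$ is still at most $a_{ij}$, and each nonzero row has positive entries summing to $\mu$.

Consider the levels $\tau=2^{-h}\mu$ for $1\le h\le\lceil\ell\rceil+1$. Entries not exceeding the lowest level contribute at most $\mu/2$ per row. Hence at some level the entries in $(\tau,2\tau]$ sum to at least $m\mu/(8\ell)$. With $s=\mu/\tau$, we obtain

$$G=\{(i,j):b_{ij}>\tau\},\qquad|G|\ge\frac{ms}{16\ell}.\tag{3.3}$$

We show that, for each level, this has probability $o(1/\ell)$.

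Firstly, let $\tau\le2^{10}$. By (2.5) and (3.2), the probability is at most $\exp(O(km\ell)-cm\mu/\ell)$ for an absolute $c>0$. This is small enough.

Secondly, let $\tau>2^{10}$. The entries within a column of $(a_{ij})$ are independent, and $m/\tau\ge4k$. By Chernoff's inequality, outside an event of probability $me^{-4k/3}$, every column has at most $2m/\tau$ entries exceeding $\tau$. Consequently,

$$\text{any set of at most }2k\ell^5\text{ columns contains at most }16ms/\ell^3\text{ pairs of }G.\tag{3.4}$$

Let $J$ be the set of columns meeting $G$. Each has $w_j>1/(2s)$, so $|J|\le2ks$. By (3.3) and (3.4), $s>\ell^5$.

Apply Lemma 2.8 anew to $L_J$, writing $w_j,y_j$ for the new data. Row $i$ corresponds to a point $x_i\in\operatorname{conv}\{\pm2\mu y_j:j\in J\}$. We use Maurey's sampling argument [19]. Averaging $q=\lceil s/\ell^3\rceil$ independent choices among these vectors, each with mean $x_i$, gives for some outcome a point $\tilde x_i$ with $\|x_i-\tilde x_i\|_2^2\le4\mu^2/q$.

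Put $\tilde b_{ij}=w_j\langle\tilde x_i,y_j\rangle$ and $J'=\{j\in J:w_j\le\ell^{-5}\}$. Then $|J\setminus J'|\le k\ell^5$ and

$$\sum_{j\in J'}(b_{ij}-\tilde b_{ij})^2\le\ell^{-5}\|x_i-\tilde x_i\|_2^2\le\frac{4\mu^2}{s\ell^2}.$$

So at most $64ms/\ell^2$ entries in the columns $J'$ have error at least $\tau/4$. For large $m$, the set

$$\tilde G=\{(i,j):j\in J',\ \tilde b_{ij}>3\tau/4\}$$

therefore has at least $ms/(32\ell)$ elements, and $a_{ij}>2^9$ on at least half of it. For a fixed set, (3.2) bounds the probability of this by

$$2^{|\tilde G|}2^{-9|\tilde G|/4}\le2^{-ms/(32\ell)}.\tag{3.5}$$

Lastly, we count the possible sets $\tilde G$. There are at most $(m+1)^{4ks}$ choices of $J,J'$, and at most $(2m)^{mq}$ choices of signed samples. Given these, the $\tilde b_{ij}$ are $m|J|$ cubic polynomials in at most $(k+1)|J|$ variables. By Lemma 2.7, the total count is

$$\exp O(ms/\ell^2+k^2s\ell)=\exp O(ms/\ell^2).$$

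Together with (3.5), this finishes the proof. □

Next, we show that convexlikeness always saves a power of $m$ when $n$ is fixed. The sampling step follows Clarkson [20], and resembles the containers for half-spaces in [21].

**Theorem 3.4.** *Assume that* (i) *$A\subset\mathbb R^n$ is compact;* (ii) *$F(x,\cdot)$ is Lipschitz and $C$-convexlike on $A$ for every $x\in A$. Then*

$$\kappa\le c_2n^9m^{1-1/(4n+1)}\log m.$$

*Proof.* We may assume $n\le m$. Put $d=n+1$. Fix $\varphi\in W(x)$, and let $Q=F(x,A)+C$, so that $0\in Q\in\mathcal Q_n$. We must bound $r(Q,\varphi)$.

Firstly, we reduce to blocks. By Carathéodory's theorem and Lemma 2.10(i), $\varphi$ is a sum of at most $m$ nonzero vectors $\chi^j\in Q^*$, each with at most $d$ nonzero coordinates. Introduce a coordinate $(j,p)$ whenever $\chi^j_p>0$, and put $(\Phi v)_{(j,p)}=\chi^j_pv_p$. If $w\le\Phi v$, then $w'_p=\varphi_p^{-1}\sum_jw_{(j,p)}$ satisfies $w'\le v$ and $\langle\varphi,w'\rangle=\langle\mathbf 1,w\rangle$. By Lemma 2.5(a), we may therefore assume that $\varphi=\mathbf 1$ and that the coordinates are partitioned into at most $m$ blocks of size at most $d$.

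The rank is subadditive when the blocks are divided into classes. We prove the following claim.

*Among any $N$ blocks there are at least $N/(2d)$ whose union $U$ satisfies*

$$r(Q_U,\mathbf 1)=O\bigl(d^8N^{1-1/(4n+1)}\log(2dN)\bigr).\tag{3.6}$$

Removing these blocks and repeating gives a geometric series, whose sum is $O(d)$ times the bound for $N=m$. So the claim implies the theorem.

Put $\beta=N^{1/(4n+1)}$ and $k=\lceil c_0d^7(N/\beta)\log(2dN)\rceil$, where $c_0$ is a large absolute constant. If $k\ge N$, take all the blocks; their rank is at most $dk$. Assume $k<N$.

Secondly, we choose the blocks. Select at random $k$ blocks, a block $B$ outside them, and $n$ of the selected blocks. By Lemma 2.11, these $n$ blocks complete $B$ with probability at least $1/d$. Fix $k$ blocks for which the conditional probability is at least $1/d$, and let $R$ be their union.

Call another block *good* if it is completed by at least a fraction $1/(2d)$ of their $n$-element subfamilies. At least a fraction $1/(2d)$ of the other blocks are good. Let $G$ be the union of the good blocks, and put $U=R\cup G$.

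For a good $B$, average (2.6) over the completing families. Each selected block occurs in at most a fraction $2dn/k$ of them. After adding nonnegative multiples of the indicators of selected blocks to one $h_p$, we obtain

$$h_p\ge0,\qquad e_p+h_p\in Q^*,\qquad\sum_{p\in B}h_p=\frac{2d^2}k1_R.\tag{3.7}$$

Apply Lemma 2.10(iv) to $Q_R$, and define $\Theta:L_0\to\mathbb R^G$ by $(\Theta l)_p=\langle h_p,l\rangle$. By (3.7), all block sums of $\Theta l$ vanish. The set

$$Q_1=Q_G+\{\Theta l:l\in L_0,\ \|l\|_1\le1\}$$

belongs to $\mathcal Q_{2n}$ and contains $0$. Its elements have nonnegative block sums.

For $v\in\operatorname{cone}Q$, choose $l\in L_0$ nearest to $v_R$. Then $y=v_G+\Theta l$ lies in $\operatorname{cone}Q_1$, and

$$y_p\ge\langle h_p,l-v_R\rangle\ge-\frac\Gamma k\langle1_R,v\rangle,\qquad\Gamma=10d^4.\tag{3.8}$$

If $\langle1_R,v\rangle=0$, then $(v_R,-\Theta l)\le v_U$ has sum zero. Otherwise we scale $v$ so that $\langle1_R,v\rangle=k$, and then $y\ge-\Gamma\mathbf 1$.

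Thirdly, we approximate these vectors $y$ from below. Put $\varepsilon=1/(dN)$. Let $\mathcal E$ consist of the inequalities $y_p\le\tau$ with $p\in G$ and $\tau\in\varepsilon\mathbb Z\cap[-\Gamma,n\Gamma)$. Then $\varepsilon|\mathcal E|\le10d^6N$. Write $\mathcal S(y)$ for the inequalities satisfied by $y$. Let $[y]_p$ be the least threshold that is at least $y_p$, or $n\Gamma$ if there is none.

If $y$ has nonnegative block sums, so does $[y]$. Indeed, on a block either $[y]\ge y$, or one entry is $n\Gamma$ and the at most $n$ others are at least $-\Gamma$. Moreover,

$$[y]\le y+\varepsilon\mathbf 1\ \text{ if }y\ge-\Gamma\mathbf 1,\qquad\|([y']-[y])^+\|_1=\varepsilon|\mathcal S(y)\setminus\mathcal S(y')|.\tag{3.9}$$

Take a multiple of $Q_1$ that solves every subfamily of $\mathcal E$ solvable in $\operatorname{cone}Q_1$. Apply Lemma 2.10(ii) to it. There are at most $(|\mathcal E|+1)^{2n}$ points $v(\mathcal S)$. Put

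$$\rho=\lfloor\beta^2\rfloor,\qquad\delta=4n\ln(|\mathcal E|+1)/\rho.$$

A sample of $\rho$ independent uniform elements of $\mathcal E$ misses a set of size greater than $\delta|\mathcal E|$ with probability less than $(|\mathcal E|+1)^{-4n}$. Hence some sample $\mathcal N$ meets every difference $\mathcal S(y')\setminus\mathcal S(y'')$ of such size, where $y',y''$ range over the points $v(\mathcal S)$.

Given $y$, put $y'=v(\mathcal S(y))$ and $y''=v(\mathcal S(y')\cap\mathcal N)$. The difference $\mathcal S(y')\setminus\mathcal S(y'')$ misses $\mathcal N$, and it contains $\mathcal S(y)\setminus\mathcal S(y'')$. By (3.9), $y\ge[y'']-z$ for some $z\ge0$ with

$$\|z\|_1\le1+\varepsilon\delta|\mathcal E|=O\bigl(d^7N\beta^{-2}\log(2dN)\bigr).$$

Each $y''$ is determined by at most $2n$ members of $\mathcal N$. So there are at most $\rho^{2n}+1\le2N/\beta$ possible points $y''$.

Lastly, fix a partition of $G$ into at most $dN/\beta+1$ groups of size at most $\lceil\beta\rceil$. Let $\bar z$ equal the maximum of $z$ on each group. By the choice of $c_0$, we have $\|\bar z\|_1\le2\beta\|z\|_1\le k$. Thus

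$$w=(v_R,\ [y'']-\bar z-\Theta l)\le v_U,\qquad\langle\mathbf 1,w\rangle\ge k-\|\bar z\|_1\ge0.$$

All the minorants constructed lie in the span of $\mathbb R^R$, $\Theta L_0$, the vectors $[y'']$, and the indicators of the groups. This span has dimension $O(dk)$. Lemma 2.5(a) gives (3.6). □

**Theorem 3.5.** *Assume that the hypotheses of Theorem 3.4 hold with $n=1$. Then $\kappa\le c_3\sqrt m$.*

*Proof.* Let $Q=F(x,A)+C$, and rescale the coordinates so that the given weight is $\mathbf 1$. Call $v\ne0$ a *wall* if it is nonnegative on $Q^*$ and vanishes at some $z\in Q^*\cap C^{+i}$.

Firstly, every wall satisfies

$$v^\perp\cap C^{+i}\subset Q^*.\tag{3.10}$$

If $z'$ violated this, consider the last point of $[z,z']$ in $Q^*$. It would be extreme in the section of $Q^*$ by the plane through $z,z',z+v$, contrary to Lemma 2.9.

Any $\chi\in C^{+i}$ that is nonnegative on all walls belongs to $Q^*$. If $Q^*$ has empty interior, it lies in some $v^\perp$; both $\pm v$ are walls, and (3.10) applies. If $Q^*$ has an interior point and $\chi\notin Q^*$, the segment joining them crosses the boundary. A supporting vector there is a wall that is negative at $\chi$.

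Secondly, suppose that walls $v,v'$ are both negative at some $\chi\in C^{+i}$. Take any $z\in v^\perp\cap C^{+i}$. By (3.10), $v'$ vanishes at a point of $(\chi,z]$, and that point lies in $Q^*$. It must be $z$, since $v$ is negative on $[\chi,z)$. Hence $v$ and $v'$ are positive multiples of each other.

For any other two walls, separation gives $\alpha v+\alpha'v'\ge0$ with $\alpha,\alpha'\ge0$ not both zero. Both coefficients are positive, because every wall has a negative coordinate. So the negative parts have disjoint supports. Up to positive multiples there are therefore at most $m$ walls $v_i$. Normalize them by $\|v_i^-\|_1=1$. For $i\ne j$, either $v_i^+\ge v_j^-$, written $i\to j$, or $j\to i$.

Lastly, take any $N$ walls and put $q=\lceil\sqrt N\rceil$. By averaging, there is a $q$-element index set $J$ such that $i\to j$ for at least half of the pairs $i\notin J$, $j\in J$. At least a third of the indices $i\notin J$ then have at least $\lceil q/4\rceil$ arrows into $J$. Divide these indices into $O(\sqrt N)$ groups of size at most $\lceil q/4\rceil$.

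Let $\chi\in C^{+i}$ agree with $\mathbf 1$ on $v_j$ and $v_j^-$ for $j\in J$, and on the sum of the $v_i^-$ over each group. Then $\langle\chi,v_j\rangle\ge0$ for $j\in J$. For a grouped index $i$,

$$\langle\chi,v_i^+\rangle\ge\lceil q/4\rceil\ge\langle\chi,v_i^-\rangle.$$

Thus $O(\sqrt N)$ vectors take care of at least a third of the walls. Repeating with the remaining walls uses $O(\sqrt m)$ vectors in all. Lemmas 2.5(b) and 2.6 finish the proof. □

**Example 3.6.** The upper bounds do not extend to generalized subconvexlike problems. Let $b_1,\dots,b_{m-1}$ be a basis of $\mathbf 1^\perp$, and let $\omega_1,\dots,\omega_{m-1}$ be rationally independent. On $D=[0,1]$, put

$$F(x,y)=\gamma(y-x),\qquad\gamma(t)=e^{-1/t^2}\sum_j\sin(\omega_j/t)b_j,\qquad\gamma(0)=0.$$

By Kronecker's theorem, the cone generated by $F(x,D)$ is dense in $\mathbf 1^\perp$. Adding $\operatorname{int}C$ gives an open half-space, so this smooth problem is generalized $C$-subconvexlike at every point. For the weight $\mathbf 1$, a subspace as in (2.4) must contain $F(x,D)$. Hence $\kappa=m-1$.

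*Remark 3.7.* We note the scope of these results.

(1) The lower bounds use only that the weight enters (2.2) through $T^\top\varphi$. They remain valid if preinvexity is replaced by any hypothesis under which (2.2) characterizes the weights.

(2) By Lemma 2.9, every face of $Q^*$ meeting $C^{+i}$ has codimension at most $n$. At strictly positive weights, the bound of [6] therefore gives at most $n$ for our problems, and at most $1$ in Theorem 3.3.

(3) We have not determined the best constant in the exponent of (1.2), or the logarithmic factor in (1.3).

## 4. Application

A vector variational inequality (VVI) on $\mathbb R^k$ is the problem with bifunction $T_u(u'-u)$, where each $T_u:\mathbb R^k\to\mathbb R^m$ is linear. Its Kuhn-Tucker condition consists of the $k$ equations $T_u^\top\varphi=0$. As in [3, Theorem 4.2], no continuity of $u\mapsto T_u$ is required.

**Theorem 4.1.** *Assume that the hypotheses of Theorem 3.4 hold. Then there are a (VVI) on $\mathbb R^k$ and a mapping $\pi:\mathbb R^k\to A$, with $k\le c_2n^9m^{1-1/(4n+1)}\log m$, such that $x$ is globally efficient for (VEPC) if and only if*

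$$x=\pi(u),\qquad T_u^\top\varphi=0$$

*for some $u\in\mathbb R^k$ and $\varphi\in C^{+i}$. The vectors $\varphi$ that occur are exactly the weights of $x$. For $n=1$, one can take $k\le c_3\sqrt m$.*

*Proof.* The model constructed in Lemma 2.6 is a (VVI). Apply Theorems 3.4 and 3.5, and recall that $x$ is globally efficient exactly when $W(x)\ne\emptyset$. □

For a vector optimization problem (VOP), where $F(x,y)=f(y)-f(x)$, one may be content with a single minimizer for each weighted sum. This does not lower the cost.

**Theorem 4.2.** *Assume that* (i) *$f$ is the mapping constructed in Theorem 3.1 or Theorem 3.3;* (ii) *a Kuhn-Tucker problem in $k\ge1$ variables has a solution with weight $\mathbf 1$;* (iii) *there is $\pi:A'\to D$ such that $\pi(u)$ minimizes $\langle\varphi,f\rangle$ on $D$ whenever $\varphi\in W'(u)$. Then $k\ge c_1m^{1-200/n}$ or $k\ge\sqrt m/\log^4m$, respectively.*

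*Proof.* Choose $u$ with $\mathbf 1\in W'(u)$, and put $x=\pi(u)$. The first half of the proof of Lemma 2.6 gives $L\subset\mathbf 1^\perp$ with $\dim L\le k$ and $f(D)-f(x)\subset L+C$.

In both constructions $0\in f(D)$, and the minimum of $\langle\mathbf 1,f\rangle$ is zero. Hence $-f(x)$ lies in $L+C$ and has coordinate sum zero, so it lies in $L$. Therefore $f(D)\subset L+C$ and $r(f(D),\mathbf 1)\le k$. The proofs of Theorems 3.1 and 3.3 give the stated lower bounds for $\max\{1,r(f(D),\mathbf 1)\}$. □
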